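# Limits on search trajectories: how well myopic heuristics can solve and refute random 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocco and Monasson described backtrack search on random 3-SAT by trajectories in a phase diagram. They suggested that heuristics with steeper trajectories might find solutions up to the satisfiability threshold. Here we bound the possible gain for all *myopic* heuristics, which discover the instance one variable at a time and must assign the variables they have looked at. We allow them unlimited computing power and $o(N)$ undecided variables out of $N$. From 3.85 clauses per variable upwards, their descents find a solution with exponentially small probability. For $k$-SAT the same holds from $12\cdot2^k/k$, which is the correct order. At every sufficiently large ratio $\alpha$, the Generalized Unit Clause rule minimizes the exponent of the mean size of the refutation tree among myopic rules. We also prove that the predicted $0.292/\alpha$ is the exact large-$\alpha$ behaviour of its typical exponent.

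---

Take $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ clauses. Each clause is the OR of $k$ independent, uniformly random literals, with $k=3$ unless stated otherwise. The Davis–Putnam–Loveland–Logemann (DPLL) procedure satisfies unit clauses when there are some, and otherwise splits on a variable and tries both values. Its complexity $Q$ is the number of splits. The Generalized Unit Clause (GUC) rule splits on a random literal of a random shortest clause, drawn afresh at each node.

Cocco and Monasson [1] followed the residual instance in the phase diagram of 2+p-SAT, where $p$ is the fraction of 3-clauses. Below $\alpha\simeq3.003$ the trajectory of GUC stays in the satisfiable phase [2,3]. Above the threshold, which the cavity method places at $\alpha_C\simeq4.27$ [4], they computed the exponent of $Q$ from a growth equation. They expected its large-$\alpha$ form $\omega_\infty/\alpha$ to be exact, where
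$$\omega_\infty=\frac{\varphi^2\ln^2\varphi}{3\ln2}=0.2915\ldots,\qquad \varphi=\frac{1+\sqrt5}2 .$$
They closed with two proposals: flatter trajectories to shorten refutations, and steeper ones to solve instances up to the threshold.

Achlioptas and Sorkin [5] reached 3.26, which is optimal among myopic algorithms that set one or two variables at a time. The bound 3.52 [6] uses literal degrees and leaves the 2+p ensemble. For large $k$, a non-myopic algorithm reaches $(1-o(1))2^k\ln k/k$ [7], and low-degree algorithms fail a constant factor higher [8]. In the unsatisfiable phase, the order $1/\alpha$ is known for ordered DPLL [9]. Monasson [10] computed the mean of $Q$ for GUC, with an outline of proof, and left the mean of its logarithm open. I know of no earlier bound of the kind below for myopic algorithms that handle arbitrarily many variables together.

This letter limits both proposals for all myopic heuristics, and proves the prediction $\omega_\infty/\alpha$. Table 1 summarizes the results. Throughout, $N\to\infty$ at fixed $k$ and $\alpha$.

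We use the card game of Achlioptas [11]. Each literal of each clause is a card lying face down. A step *exposes* a variable: the algorithm names one, or points at a face-down card, and all cards of that variable are turned up. A *myopic* algorithm sees nothing else. It may be randomized and its computing power is unlimited. It has *window* $W$ if at all times at most $W$ exposed variables lack their final value. Within the window it may look ahead, optimize exhaustively and revise its choices.

After $T=tN$ steps, write $u=1-t$ and $n=N-T$. Given all that has been seen, the face-down cards are independent and uniform on the $2n$ remaining literals. This is the property that keeps a trajectory in the phase diagram. Given values for the exposed variables, a *$j$-clause* is a clause with $j$ cards face down and no true card. A clause is *settled* if all its visible cards have their final values. We let $C_j$ count the settled $j$-clauses.

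We begin with branch trajectories.

**Theorem 1.** *Let $k=3$ and $\alpha\ge3.85$, or let $k\ge4$ and $\alpha\ge12\cdot2^k/k$. There is $\delta=\delta(k,\alpha)>0$ such that, for large $N$, every myopic algorithm with window $\delta N$ finds a solution with probability at most $e^{-\delta N}$.*

The unit clause heuristic succeeds with positive probability below $2^k/k$ [2], so the order is optimal. Solutions exist up to $2^k\ln2-O(k)$ [12].

The proof gives clauses weights that depend on their length, as in [5]. The weights turn the joint optimization over a window into a sum of one-variable optimizations.

**Lemma.** *Fix $t_*<1$ and smooth functions $w_0,\dots,w_k,A,B,g\ge0$ on $[0,t_*]$, with $A\ge w_j$ and $B\ge w_j-w_{j-1}$ for all $j\ge1$. For $c_0,\dots,c_k\ge0$ put $X=\sum_{j\ge1}w_{j-1}(P_j^+-P_j^-)$, where the $P_j^\pm$ are independent Poisson variables of mean $jc_j/(2u)$. Suppose that, for all $t$ and $c$,*
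$$\sum_jc_j\Big[\dot w_j+\frac ju\Big(\frac{w_{j-1}}2-w_j\Big)\Big]-\mathbb E\max\Big(A+\frac X2,\;B-\frac X2\Big)\ge-g. \tag{1}$$
*Then for each $\varepsilon>0$ there is $\delta>0$ such that, with window $\delta N$ and outside an event of probability $e^{-\Omega(N)}$, the counts after $\lfloor t_*N\rfloor$ steps obey*
$$\frac1N\sum_jw_j(t_*)C_j\ge\alpha w_k(0)-\int_0^{t_*}g\,dt-\varepsilon .$$

*Proof.* Fix $\eta>0$. For small $\delta$, a union bound shows that, except with probability $e^{-N}$, no $\delta N$ variables occupy more than $\eta N$ cards. So we may assume that at most $\eta N$ clauses are unsettled at any time.

Let $\Psi_T$ be the total weight after $T$ steps, where every $j$-clause, settled or not, has weight $w_j(T/N)$. Clauses are judged by the values that the algorithm will eventually choose. Thus $\Psi_T$ is not known at time $T$, but we can bound its increments by observable quantities.

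Consider step $T+1$, and put $c_j=C_j/N$. Let $\ell$ be the literal pointed at, or either literal of the named variable. Let $R_j^+$ and $R_j^-$ count the other cards showing $\ell$ and $\bar\ell$ in settled $j$-clauses. A true card there changes $\Psi$ by $-w_j$, and a false one by $w_{j-1}-w_j$. Whatever the status of its clause, the card pointed at contributes at least $-A$ if true and at least $-B$ if false. Hence, whichever value $\ell$ receives,
$$\Psi_{T+1}-\Psi_T\ge\sum_jc_j\dot w_j+\sum_{j\ge1}(R_j^++R_j^-)\Big(\frac{w_{j-1}}2-w_j\Big)-\max\Big(A+\frac{X'}2,B-\frac{X'}2\Big)-O(\eta+R).$$
Here the functions are evaluated at $(T+1)/N$, and $X'=\sum_jw_{j-1}(R_j^+-R_j^-)$. The error $R$ counts the cards turned, other than the one pointed at, that lie in an unsettled clause or share a clause with another card of the same variable.

The right side is known at step $T+1$. Given the past, $\mathbb ER=O(\eta)$, and the $R_j^\pm$ can be coupled to the $P_j^\pm$ with uniformly $o(1)$ mean error. By (1), the right side has conditional mean at least $-g-O(\eta)$. Its absolute value is at most a constant times one plus the number of cards turned, so its conditional exponential moments are bounded. Chernoff's bound for martingales now applies to the sum over $T$. Removing the unsettled clauses at the end costs $O(\eta N)$, and we take $\eta$ small. ∎

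*Proof of Theorem 1 for $k=3$.* Take $t_*=1/2$, $B=0$, and
$$w_0=w_1=w_2=A=w:=u^{-17/15},\qquad w_3=\frac{39}{56}\,u^{-3}\big(u^{28/15}-2^{-28/15}\big)\le w .$$
Then $X=wD_V$, where $V=(c_1+2c_2+3c_3)/u$ and $D_V$ is the difference of two independent Poisson variables of mean $V/2$. The expectation in (1) equals $\frac w2(1+\mathbb E|1+D_V|)$. Note [13] proves that
$$\mathbb E|1+D_V|\le\frac43+\frac{2V}{15}\qquad(V\ge0). \tag{2}$$
After inserting (2), the coefficient of $c_j$ in (1) is
$$\dot w-\frac{17jw}{30u}\ge0\quad(j\le2),\qquad \dot w_3+\frac3u\Big(\frac{13w}{30}-w_3\Big)=0\quad(j=3).$$
So (1) holds with $g=7w/6$. Put $r=2^{-2/15}>0.9117$. For $\alpha\ge3.85$ and small $\varepsilon$, the Lemma gives
$$\frac{C_0+C_1+C_2}n\ge\frac{39\alpha}{56}\Big(r-\frac14\Big)-\frac{35}4(1-r)-\varepsilon>1.001 .$$

If $C_0>0$, the algorithm has failed. Otherwise, add an independent random literal to each 1-clause. Success then requires a random 2-SAT instance of ratio above 1.001 to be satisfiable. At any fixed ratio above 1, this has probability $e^{-\Omega(n)}$ [14]. (We first discard degenerate and repeated clauses. They number fewer than $n/2000$, except with probability $e^{-\Omega(n)}$.) ∎

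*Proof of Theorem 1 for $k\ge4$.* Set $u_*=1-t_*=2/(k-1)$, and
$$q=\frac{u_*}u,\qquad h=\frac12-\frac q4,\qquad f=e^{\sqrt q/2},\qquad w_j=f\binom j2q^2h^{j-2}.$$
Since $1/4\le h\le1/2$, we may take $A=B=\frac32fq^2$. Define $\psi$ by $\sum_jc_jw_j=fu_*\psi$. The brackets in (1) vanish for the functions $w_j/f$, so the first sum in (1) is $\dot fu_*\psi=fq^{3/2}\psi/4$. For $j\ge3$,
$$jw_{j-1}^2=fq^2(j-2)\binom{j-1}2h^{j-4}\,w_j\le10fq^2w_j .$$
Hence $\mathbb EX^2\le10f^2q^3\psi$, and $\frac12\mathbb E|X|\le fq^{3/2}(\psi/4+5/2)$. So (1) holds with $g=4fq^{3/2}$. We have
$$\int_0^{t_*}g\,dt\le16(\sqrt e-1)u_*,\qquad \alpha w_k(0)\ge\frac{4\alpha k}{e\,2^k}\,u_*\ge\frac{48}e\,u_* .$$
Also $w_j(t_*)\le6\sqrt e\,2^{-j}$. The Lemma therefore gives $\sum_j2^{-j}C_j\ge0.73\,n$. The settled clauses are then satisfiable with probability at most $2^ne^{-0.73n}=e^{-\Omega(N)}$. ∎

We now turn to tree trajectories, with $k=3$. A DPLL rule is myopic if it plays the card game along each branch, using only what it has seen on that branch. It assigns values by splitting or by unit propagation, and abandons a branch when a clause is violated.

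Let $x(\tau)$ and $z(\tau)$ solve
$$x'=-\frac{(2x-1)(1+x)}{1+2x},\qquad z'=\frac32(1+x+x^2)-3z,\qquad x(0)=\frac1\varphi,\quad z(0)=1. \tag{3}$$
These equations describe characteristics of the growth equation of [1]. Define
$$\Omega(\theta)=\alpha\ln z(\theta)-\int_0^\theta e^{\tau-\theta}\ln x(\tau)\,d\tau,\qquad \omega(\alpha)=\frac1{\ln2}\sup_{\theta\ge0}\Omega(\theta).$$

**Theorem 2.** *(a) For $\alpha\ge11$, every myopic DPLL rule with window $o(N)$ has $\mathbb EQ\ge2^{N\omega(\alpha)-o(N)}$.*

*(b) For every sufficiently large $\alpha$, GUC has $\mathbb EQ=2^{N\omega(\alpha)+o(N)}$. Moreover, $\alpha\,\omega(\alpha)\to\omega_\infty$ as $\alpha\to\infty$.*

Thus GUC is exactly optimal at each large ratio. The product weights used below, and the relation $y_2=y_1(1+y_1)$, come from [1,10]. Part (b) makes that calculation complete for large $\alpha$. The new statement is (a).

*Proof of (a).* Given a rule, build a second tree in which both values of each variable are tried as soon as it is exposed. Simulate the rule on each branch, using the value already chosen whenever it assigns a variable. If it stops on a solution, continue by naming variables. Call a node *live* if $C_0=0$. Its *depth* is the number of exposed variables.

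A value that contradicts unit propagation produces a 0-clause. On an unsatisfiable instance, a live node at depth $T$ is therefore determined by a branch of the original tree and the values of at most $W$ variables. So there are at most $2^W(Q+1)$ such nodes. Satisfiable instances contribute at most $2^N\cdot2^N(7/8)^M=o(1)$ to their mean number. It is thus enough to count live nodes.

Give each node the weight $y_1^{C_1}y_2^{C_2}y_3^{C_3}$ if it is live, and 0 otherwise. Here the $y_j(t)$ are smooth and positive, and we put $y_0=0$. In one step, the clauses not pointed at evolve independently, and each of their cards becomes true, or false, with probability $1/(2n)$. The mean total weight of the two children is therefore the weight of the parent times
$$\gamma\exp\Big(\sum_{j=1}^3\frac{C_jd_j}{ny_j}+O(1/N)\Big),\qquad d_j=u\dot y_j-j\Big(y_j-\frac{1+y_{j-1}}2\Big). \tag{4}$$
Here $\gamma=(1+y_{j-1})/y_j$ if the rule points into a $j$-clause. If it names a variable or points into a satisfied clause, $\gamma=2$.

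Fix $\theta$ and the target depth $(1-e^{-\theta})N$. Up to that depth, use
$$(y_1,y_2,y_3)=\big(x,\;x(1+x),\;z\big)\quad\text{at }\tau=\theta+\ln u. \tag{5}$$
By (3), $1/2<x\le1/\varphi$ and $z>0$. Also $d_2=d_3=0$ and $d_1=(2x-1)/(2+4x)\ge0$.

Pointing into a 1-clause or a 2-clause gives $\gamma=1/x<2$. Pointing into a 3-clause gives $\gamma=(1+x+x^2)/z$, which is at least $1/x$ when $\Delta=x+x^2+x^3-z\ge0$. This holds for all $\tau$, because $\Delta(0)>0$ and
$$\Delta'+3\Delta=\frac{(2x-1)(1+3x-x^2)}{2(1+2x)}\ge0 .$$
So every possible move multiplies the mean weight by at least $(1-O(1/N))/x$. The root has weight $z(\theta)^M$, and at the target depth each node has weight at most 1. The mean number of live nodes there is at least $e^{N\Omega(\theta)-O(1)}$. ∎

*Proof of (b).* Put $t_1=16\ln\alpha/\alpha$. A split requires $C_0=C_1=0$. For a fixed assignment of $tN$ variables, this has probability at most $(1-t^2/8)^M$. There are at most $(2e/t)^{tN}$ such assignments. The mean number of splits deeper than $t_1N$ is therefore $o(1)$.

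Call an assignment of $T\le t_1N$ variables *regular* if it meets the following conditions.

- If $T\le\lfloor N/\alpha\rfloor$, then $C_1\le10^{-4}N$, $C_2\le1.55\,n$ and $C_3\ge\alpha N/2$.
- If $T\ge\lfloor N/\alpha\rfloor$, then $C_2\ge1.4N$.

For a fixed assignment, $C_j$ is binomial with mean $M\binom3ju^j(t/2)^{3-j}$. There are $\exp O(N\ln^2\alpha/\alpha)$ assignments to consider. So all are regular except with probability $e^{-\kappa N}$, where $\kappa>0$ does not depend on large $\alpha$. The exceptional instances contribute at most $2^{t_1N+1}e^{-\kappa N}=o(1)$. We may thus discard irregular nodes and their descendants.

Fix a target depth at most $N/\alpha$. For large $\alpha$, the functions (5) are uniformly close to $(1/\varphi,1,1)$. Let $U_1$ be the corresponding weight, and set
$$U_2=1.01^{C_1}U_1,\qquad U_3=2^{-C_2}U_1,\qquad U=U_1+N^{-1/2}U_2+U_3 .$$
For $U_3$ we have $d_3=-3x(1+x)/4$, so its factor (4) is $e^{-\Omega(\alpha)}\le1$. There are three cases for $U$.

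- **$C_1\ge1$.** The factor of $U_1$ is $(1+O(C_1/N))/x$. That of $U_2$ is at most
$$\frac1{1.01x}\exp\Big(\frac{0.0155}{1+x}+10^{-4}\Big)\le\frac{1-10^{-4}}x .$$
Since $C_1U_1=O(U_2)$, the loss of $N^{-1/2}U_2$ absorbs the excess of $U_1$.
- **$C_1=0<C_2$.** The factor of $U_1$ is $(1+O(1/N))/x$. Here $U_2=U_1$, and the factor of $U_2$ is bounded.
- **$C_1=C_2=0$.** The three weights are equal and have bounded factors. The sum $U_1+U_3$ has factor at most $3.1/2<1/x$.

In every case $U$ grows in the mean by at most $(1+O(N^{-1/2}))/x$. The mean total of $U_1$ at the target depth is therefore at most $e^{N\Omega(\theta)+O(\sqrt N)}$. Each split there has $U_1=1$.

Between depths $N/\alpha$ and $t_1N$, continue with the constant weights $(1/\varphi,1,1)$. The factor (4) is then at most $\varphi e^{-1.4/\varphi^2}+o(1)<1$. Summing over depths bounds $\mathbb EQ$ in terms of the maximum of $\Omega$ over $1-e^{-\theta}\le1/\alpha$. By (a), this maximum is the global supremum. In that range,
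$$\Omega(\theta)=\theta\ln\varphi-\frac{3\alpha\theta^2}{4\varphi^2}+O(\alpha^{-2}),$$
whose maximum is $\varphi^2\ln^2\varphi/(3\alpha)+O(\alpha^{-2})$. ∎

The experiments of [1] measure the logarithm of $Q$, whereas a mean can be dominated by rare instances. For GUC the two agree to leading order.

**Theorem 3.** *For each $\varepsilon>0$, every sufficiently large $\alpha$ and all large $N$, GUC satisfies*
$$\Big|\frac\alpha N\log_2Q-\omega_\infty\Big|\le\varepsilon$$
*with probability at least $1-\varepsilon$. The same estimate holds for $\mathbb E\log_2Q$.*

*Proof.* The upper bounds follow from Theorem 2 and the inequalities of Markov and Jensen. For the lower bounds, it is enough to obtain an error $O(\varepsilon)$ with probability $1-O(1/\alpha)$, for small $\varepsilon$. The instance is unsatisfiable with high probability, so we study the complete tree. Let $Z_T$ be its number of splits at depth $T$. Put
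$$c=c(T)=\frac{3\alpha T}{2N},\qquad \lambda(c)=\ln\varphi-\frac c{\varphi^2},$$
and let $I$ be the interval where $c\ge\varepsilon$ and $\lambda(c)\ge\varepsilon$.

Let $b_c(i)$ be the probability that a Poisson($c$) branching process has total size $i$. Its generating function at $e^{-\lambda(c)}$ is the unique root in $[0,1]$ of $G=e^{-\lambda(c)+c(G-1)}$, which is $1/\varphi$. Put $\nu_c=b_c+b_c*b_c$. Since $G+G^2=1$, there is $L=L(\varepsilon)$ with
$$\sum_{i\le L}\nu_c(i)e^{-i\lambda(c)}\ge e^{-\varepsilon/4}\qquad(c\in I). \tag{6}$$

We first show that all nodes with $c\in I$ see almost this offspring law. Fix an assignment of $T$ variables. The count $C_2$ is binomial with mean $(c+O(1/\alpha))N$, and given $C_2$ the 2-clauses are independent and uniform. For a card $a$ of a 2-clause, form the closures of $\{a\}$ and of $\{\bar a\}$ under the implications given by the 2-clauses. Each literal lies in an asymptotically Poisson($C_2/n$) number of these clauses. So the expected fractions of cards for which these closures have size $i\le L$ approach $b_c(i)$ and $b_c*b_c(i)$, as $N$ and then $\alpha$ grow.

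Count only cards for which all variables within distance $L+1$ in the graph of 2-clauses have degree at most $D$. For large $D$ this loses an arbitrarily small expected fraction. Changing one clause now changes each count by $O(D^{L+2})$. Apply McDiarmid's inequality to the $O(N)$ 2-clauses. Each fraction is at least $e^{-\varepsilon/8}$ times its limit, except with probability $e^{-\kappa'N}$, where $\kappa'>0$ does not depend on large $\alpha$. There are only $\exp O(N\ln\alpha/\alpha)$ assignments with $c\in I$. With high probability, the estimates hold for all of them at once.

Also with high probability, all but $\sqrt N$ clauses have a cycle-free neighbourhood of radius $2L+4$ in the clause–variable graph. Suppose GUC splits in such a clause, and one of the two closures has size $i\le L$. That closure is consistent, and any clause other than its own implications meets it in at most one card. Unit propagation therefore sets exactly these $i$ literals and reaches a split at depth $T+i$.

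Given the instance, the choices at different nodes are independent. By Hoeffding's inequality, the following holds with high probability for all $c(T)\in I$ and $i\le L$:
$$Z_T\ge N\ \Longrightarrow\ \text{these splits have at least }e^{-\varepsilon/2}\nu_c(i)Z_T\text{ child splits at depth }T+i. \tag{7}$$

To start the growth, follow a branch chosen by fair coins, as in Knuth's estimator [15], for $4T_1$ steps, where $T_1=\lceil2\varepsilon N/(3\alpha)\rceil$. By a union bound as above, we may assume $C_2\le5\varepsilon N$ throughout. Let $\xi_T$ count the new 1-clauses at a step, excluding the clause pointed at. Given the past, it is a sum of independent indicators with mean at most $1/4$, and
$$C_1(T+1)\le\max\big(C_1(T)-1,\,1\big)+\xi_T .$$
Since $\mathbb Ee^{\xi_T}\le1.54$ conditionally, induction gives $\mathbb Ee^{C_1(T)}\le10$. A step creates a contradiction with probability at most $(C_1+2)/n$. So the branch survives with probability $1-O(1/\alpha)$.

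The number of forced steps is at most the number of splits plus $\sum\xi_T$, and with high probability $\sum\xi_T\le4T_1/3$. A surviving branch then reaches a split that has $T_1$ splits above it. Given the tree, any one such node is visited with probability $2^{-T_1}$. With probability $1-O(1/\alpha)$ there are therefore at least $N^3$ of them, and $Z_{T_0}\ge N^2$ for some $T_0\in[T_1,4T_1]$.

By (7) with $i=1$, we get $Z_T\ge N$ for $T_0\le T<T_0+L$. Since $c$ changes by $O(1/N)$ over $L$ steps, (6) and (7) give by induction
$$Z_T\ge N\exp\sum_{T'=T_0+L}^{T}\big(\lambda(c(T'))-\varepsilon\big)$$
as long as $c(T)\in I$. At the end of $I$, the sum is
$$\frac{2N}{3\alpha}\Big(\int_0^{\varphi^2\ln\varphi}\lambda(c)\,dc-O(\varepsilon)\Big)=\frac N\alpha\big(\omega_\infty\ln2-O(\varepsilon)\big).\qquad∎$$

In conclusion, myopic heuristics have limited freedom in the phase diagram. At large ratios, none improves on the mean exponent of GUC. From ratio 3.85, every myopic descent has accumulated an unsatisfiable 2-SAT part by the time half the variables are exposed, with overwhelming probability.

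For large $k$ this proves that myopic descents cannot reach the threshold. For $k=3$ that conclusion uses the accepted value of $\alpha_C$, since 3.85 exceeds the rigorous bound of [6]. The exact myopic limit, between 3.26 and 3.85, is not determined here. Theorem 2 compares mean sizes, and leaves open whether another myopic rule has smaller typical trees. Heuristics that read all literal degrees or all 2-clauses are not covered.

**TABLE**

| Quantity | Cocco and Monasson [1] | Other work | This letter |
|---|---|---|---|
| Ratio reached by myopic descents, $k=3$ | 3.003 for GUC | 3.26, optimal for two variables at a time [5] | at most 3.85, for any window $o(N)$ |
| The same for large $k$ | – | at least $2^k/k$ [2] | at most $12\cdot2^k/k$ |
| Exponent of the mean tree size, large $\alpha$ | growth equation for GUC | computed for GUC [10] | GUC is optimal among myopic rules with window $o(N)$ |
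| Typical exponent of GUC, $\alpha\to\infty$ | $0.292/\alpha$, predicted | left open [10] | proved |

**Table 1:** Earlier results and those proved here.

**References**

[1] S. Cocco and R. Monasson, Phys. Rev. Lett. **86**, 1654 (2001); cond-mat/0009410.

[2] M.-T. Chao and J. Franco, SIAM J. Comput. **15**, 1106 (1986); Inform. Sci. **51**, 289 (1990).

[3] A. Frieze and S. Suen, J. Algorithms **20**, 312 (1996).

[4] S. Mertens, M. Mézard and R. Zecchina, Random Struct. Algorithms **28**, 340 (2006).

[5] D. Achlioptas and G. B. Sorkin, *Optimal myopic algorithms for random 3-SAT*, Proc. FOCS 2000.

[6] A. Kaporis, L. Kirousis and E. Lalas, Random Struct. Algorithms **28**, 444 (2006); M. Hajiaghayi and G. B. Sorkin, math/0310193.

[7] A. Coja-Oghlan, SIAM J. Comput. **39**, 2823 (2010).

[8] G. Bresler and B. Huang, Proc. FOCS 2021; arXiv:2106.02129.

[9] P. Beame, R. Karp, T. Pitassi and M. Saks, SIAM J. Comput. **31**, 1048 (2002).

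[10] R. Monasson, *A generating function method for the average-case analysis of DPLL*, Proc. RANDOM 2005; cs/0506069.

[11] D. Achlioptas, Theor. Comput. Sci. **265**, 159 (2001).

[12] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

[13] *Proof of (2).* Let $m(V)=\mathbb E|1+D_V|$. As $D_V$ is a continuous-time simple random walk, $m'(V)=\mathbb P(D_V=-1)=e^{-V}I_1(V)$, with $I_j$ the modified Bessel functions. Hence $m=e^{-V}[(1+V)I_0+VI_1]$, and $m(V)-\sqrt{2V/\pi}\to0$ as $V\to\infty$. On $[0,2]$ we have $\sqrt{1-y/2}\ge1-y/4-y^2/8$, and the right side is negative for $y>2$. Poisson's integral for $I_1$ then gives
$$m'(V)=\frac V\pi\int_0^2e^{-Vy}\sqrt{y(2-y)}\,dy\ge\frac1{\sqrt{2\pi V}}\Big(1-\frac3{8V}-\frac{15}{32V^2}\Big).$$
Integrating from $V$ to infinity gives, for $V\ge5/2$,
$$m(V)\le\sqrt{\frac{2V}\pi}\Big(1+\frac3{8V}+\frac5{32V^2}\Big)\le\frac45\sqrt{1+V}\le\frac43+\frac{2V}{15}.$$
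The last step is the tangent at $V=8$. For $5/4\le V\le5/2$, use $m(V)\le m(5/2)<3/2$. For $V\le5/4$, use $m(V)\le\sqrt{1+V}$.

[14] B. Bollobás, C. Borgs, J. Chayes, J. H. Kim and D. Wilson, Random Struct. Algorithms **18**, 201 (2001). At ratio $1+\epsilon$, with $\epsilon>0$ small and fixed, the probability of satisfiability is $\exp(-\Theta(\epsilon^3n))$. Larger ratios follow by monotonicity.

[15] D. E. Knuth, *Estimating the efficiency of backtrack programs*, Math. Comp. **29** (1975).
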